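\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\Tr}{Tr}

\title[Obstructions to relating moments]{Obstructions to relating moments of self-adjoint polynomials in three or more orthogonal projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The moments of a polynomial in two orthogonal projections $P,Q$ are determined by $\tau(P)$, $\tau(Q)$ and the moments of $PQP$. We study how far such relations extend to more projections. For self-adjoint polynomials $p_1,\dots,p_k,q$ of arbitrary degrees in projection matrices, we prove a dichotomy. Either one algebraic equation, independent of the matrix size $N$, ties each eigenvalue of $q$ to a single eigenvalue of some $p_i$, or almost every tuple of half-rank projections admits a deformation with at least $cN-O(1)$ parameters, $c>0$, which fixes the spectra of all the $p_i$ and moves that of $q$. Suppose that $q$ is a real linear combination of the projections with at least three non-zero weights. Then the first case occurs if and only if some $p_i$ has, in every tracial probability space, the same moments as a fixed non-constant polynomial in $q$. Otherwise the deformation has $N-O(1)$ parameters. In particular, no finite family of compressions, commutators and polynomials in two of the projections determines the distribution of $P+Q+R$. Finally, exactly $l$ polynomials are needed to determine the distributions of $l$ pairwise non-proportional combinations of this kind.
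\end{abstract}

\maketitle

\section{Introduction}
Consider orthogonal projections in a non commutative probability space $(\mathcal{A},\tau)$ whose state is tracial. When there are only two of them, $P$ and $Q$, a single spectral distribution governs all the others. Demni and Hamdi (\cite{DH}) expressed the moments of $P+Q$, $i(PQ-QP)$ and $P+QPQ$ through $\tau(P)$, $\tau(Q)$ and the moments of the angle operator $PQP$, using only the trace property, and asked which other polynomials admit explicit relations. Behind these formulas lies the two subspaces theorem (\cite{Hal}, see also \cite{Aub}, \cite{HY}). For matrices, each eigenvalue $x\in(0,1)$ of $PQP$ produces two eigenvalues $y$ of each of these three operators, given respectively by
\begin{equation}\label{curves}
(y-1)^2=x,\qquad y^2=x(1-x),\qquad y^2-(1+x)y+x(1-x)=0.
\end{equation}
These relations are universal, since they hold for every pair. They are also pointwise, since they involve one eigenvalue of $PQP$ at a time.

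One may look for a finite family of polynomials playing the role of $PQP$ for three projections $P,Q,R$. Three projections may generate all the bounded operators on a separable Hilbert space (\cite{Dav}), and a parameter count shows that $k$ spectra cannot determine a triple of large size $N$ up to unitary equivalence. However, this count says nothing about a prescribed polynomial such as $P+Q+R$, which has only $N$ eigenvalues to be recovered from $kN$ data. Besides, each moment of $P+Q+R$ is a sum of traces of two compressions, so one might hope that finitely many well-chosen compressions account for all the moments.

In this paper, we show that this hope fails, and we find all the finite families which determine the spectrum of such a sum up to finitely many choices. We first prove that every universal relation is pointwise. More precisely, let $p_1,\dots,p_k,q$ be self-adjoint polynomials in any number of projections. If, in every matrix size, the spectra of the $p_i$ leave finitely many possibilities for that of $q$, then an equation like \eqref{curves} holds in all sizes at once. If not, then for any fixed rational traces in $(0,1)$, almost every large tuple can be deformed with the spectra of the $p_i$ fixed while that of $q$ moves in a number of directions proportional to the size (Theorem \ref{Dich}).

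Next, we take for $q$ a real linear combination of projections with at least three non-zero weights. Only the obvious relations then survive: one of the $p_i$ must have the same moments as $h(q)$ for some non-constant polynomial $h$. Any other finite family leaves $N-O(1)$ degrees of freedom to the $N$ eigenvalues of $q$, for fixed rational traces in $[1/3,2/3]$ (Theorem \ref{Rig}). We also prove that $l$ pairwise non-proportional combinations of this kind require $l$ polynomials, whatever their degrees, with counterexamples of size $O(l^2)$ (Theorem \ref{Count}). For two projections, $PQP$ serves for all linear combinations simultaneously.

The closest earlier results concern unconstrained matrix variables. Rowen and Vishne (\cite{RV}) proved that the eigenvalues of one non-constant polynomial have transcendence degree $N-O(1)$. Vol\v{c}i\v{c} (\cite{Vol2}) obtained the sharp bound $N-1$ for large $N$, even for rational functions. Two polynomials are compared in \cite{Vol1} and \cite{SV} under a pointwise hypothesis, such as having the same eigenvalues, and composition with a polynomial in one variable already appears there. Here we count the eigenvalues of an arbitrary finite family jointly, and the pointwise relation is a conclusion. Moreover, polynomials in projections may have constant, repeated or mutually dependent eigenvalues in arbitrarily large sizes.

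Our main tool is Proposition \ref{Amp}: pairwise algebraic independence of eigenvalues in one size implies their joint independence, up to a bounded defect, in all multiples of that size. It is in the spirit of the work of Vitushkin and Henkin on superpositions (\cite{VH}), and its last step is the classical count for the shifted traces $\Tr(A+\theta B)^j$ (\cite{MF}), which we reprove. We also borrow the use of division algebras to control ranks from \cite{IQS}.

The paper is organised as follows. Section 2 introduces generic eigenvalues, and Section 3 counts the independent ones. The dichotomy is proved in Section 4. Section 5 deals with one weighted sum and Section 6 with several.

\section{Relating generic eigenvalues to deformations}
Fix $m\geq1$. A \emph{polynomial} is an element of the unital complex $\star$-algebra generated by $P_1,\dots,P_m$ subject only to $P_j=P_j^{\star}=P_j^2$. A \emph{family} is a finite non-empty set of self-adjoint polynomials. Spectra of matrices are counted with multiplicity. In a given size, the spectrum therefore carries the same information as the moments under the normalised trace.

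A \emph{type} is an integer vector $t=(N;r_1,\dots,r_m)$ with $N\geq1$ and $0\leq r_j\leq N$. We call $|t|:=N$ its size. Let $V_t$ be the set of tuples $X=(X_1,\dots,X_m)$ of idempotents in $M_N(\C)$ with ranks $r_j$. It is a smooth irreducible affine variety, homogeneous under $GL_N(\C)^m$. Its coordinate ring $O_t$ is thus integrally closed in its fraction field $K_t$.

The tuples of orthogonal projections form a product of Grassmannians $\Gr_t\subset V_t$, and `almost every' refers to its invariant probability measure. At $X\in\Gr_t$ we have
\begin{equation}\label{real}
T_XV_t=T_X\Gr_t\oplus i\,T_X\Gr_t.
\end{equation}
Hence a non-zero holomorphic function on a connected open set $U\subset V_t$ cannot vanish on a non-empty open subset of $U\cap\Gr_t$. In particular, a non-empty Zariski open subset of $V_t$ contains almost every point of $\Gr_t$.

For a polynomial $p$, set $\chi_p(X;z):=\det(z-p(X))$, so that $\chi_p\in O_t[z]$. Its $N$ roots in an algebraic closure $\overline{K_t}$ are the \emph{eigenvalues of $p$ in type $t$}. Such an eigenvalue is \emph{constant} if it belongs to $\C$ and \emph{moving} otherwise.

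Two non-constant elements $\lambda,\mu$ of a field containing $\C$ are \emph{linked} if they are algebraically dependent over $\C$. This is an equivalence relation. Linked elements satisfy $\Phi(\lambda,\mu)=0$ for an irreducible $\Phi\in\C[x,y]$, unique up to a scalar, which we call their \emph{link}. By irreducibility,
\begin{equation}\label{nondeg}
\Phi(c,y)\not\equiv0\quad\text{and}\quad\Phi(x,c)\not\equiv0\qquad\text{for all }c\in\C.
\end{equation}
To the eigenvalues in type $t$ of the members of a family $\F$, we attach three integers:
\begin{itemize}
\item $\kappa_t(\F)$ is the number of constant ones, with multiplicity;
\item $\nu_t(\F)$ is the number of classes of moving ones under linkage;
\item $d_t(\F)$ is the transcendence degree over $\C$ of the field they generate.
\end{itemize}
Clearly $d_t(\F)\leq\nu_t(\F)\leq N|\F|$. Let $\chi_{\F}$ be the map sending $X$ to the coefficients of all the $\chi_p(X;\cdot)$, $p\in\F$. By the Jacobian criterion, $d_t(\F)$ is the maximal rank of its differential on $V_t$. Restricting to direct sums $X\oplus Y$ with $Y$ fixed, we get
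\begin{equation}\label{mono}
d_{t+t'}(\F)\geq d_t(\F).
\end{equation}

Given families $\F$ and $\G$, a \emph{deformation of $X\in\Gr_t$ fixing $\F$ and moving $\G$} is a real analytic submanifold of $\Gr_t$ through $X$ on which $\chi_{\F}$ is constant and $\chi_{\G}$ is injective. Its dimension is its \emph{number of parameters}. If this number is positive, then the traces $\tau(P_j)$ and the distributions of the members of $\F$ do not determine the distributions of the members of $\G$.

\begin{lem}\label{Def}
Almost every $X\in\Gr_t$ admits a deformation fixing $\F$ and moving $\G$ with $d_t(\F\cup\G)-d_t(\F)$ parameters.
\end{lem}
\begin{proof}
Near almost every $X$, the differentials of $\chi_{\F}$ and $\chi_{\F\cup\G}$ have constant ranks $d_t(\F)$ and $d_t(\F\cup\G)$. Both maps are real on $\Gr_t$, so by \eqref{real} their restrictions to $\Gr_t$ have the same ranks. Thus the level set of $\chi_{\F}$ in $\Gr_t$ is a submanifold near $X$, on which $\chi_{\G}$ has rank $e=d_t(\F\cup\G)-d_t(\F)$. In this level set, take a small $e$-dimensional submanifold through $X$ on which $\chi_{\G}$ is an immersion.
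\end{proof}

We shall often specialise eigenvalues. Let $f:W\to V_t$ be a morphism from an irreducible affine variety, and let $\Omega$ be an algebraic closure of $\C(W)$. The pull-back $f^*:O_t\to\Omega$ extends to a homomorphism $\sigma$ on the integral closure of $O_t$ in $\overline{K_t}$. This extension sends the list of eigenvalues of $p$ to the list of roots of $f^*\chi_p$.

\begin{lem}\label{Spec}
Let $\lambda,\mu$ be moving eigenvalues with link $\Phi$. If one of $\sigma\lambda,\sigma\mu$ is non-constant, then both are, and they are linked by $\Phi$.
\end{lem}
\begin{proof}
We have $\Phi(\sigma\lambda,\sigma\mu)=0$, and \eqref{nondeg} applies.
\end{proof}

The main example is the \emph{block specialisation}, given by the direct sum map
\begin{equation*}
f:V_{t_1}\times\dots\times V_{t_n}\to V_{t_1+\dots+t_n}.
\end{equation*}
Let $\Omega_s\subset\Omega$ be the algebraic closure of the function field of the $s$-th factor. The roots of $f^*\chi_p$ are the eigenvalues of $p$ in the types $t_1,\dots,t_n$, taken in $\Omega_1,\dots,\Omega_n$ respectively. Non-constant elements of two different $\Omega_s$ are never linked. Taking all the $t_s$ equal to $t$, we deduce that
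\begin{equation}\label{super}
\kappa_{nt}(\F)\leq n\kappa_t(\F),\qquad\nu_{nt}(\F)\geq n\nu_t(\F).
\end{equation}
The first inequality is an equality exactly when no moving eigenvalue specialises to a constant.

\section{Counting the independent eigenvalues of a family}
In a given type, $d_t(\F)$ may be much smaller than $\nu_t(\F)$, since it never exceeds $\dim V_t$. The next result shows that the relations responsible for this gap do not accumulate when the type is multiplied.

\begin{pro}\label{Amp}
Let $\F$ be a family, $t$ a type and $\nu=\nu_t(\F)$. Then, for any $n\geq1$,
\begin{equation*}
d_{nt}(\F)\geq\sum_{j=1}^n\min(\nu,j)\geq n\nu-\binom{\nu}{2}.
\end{equation*}
\end{pro}
\begin{proof}
Assume $\nu\geq1$. We first choose a base point. The monic square-free part of $\prod_{p\in\F}\chi_p$ has coefficients in $O_t$, and its discriminant is non-zero at some point of $\Gr_t$. On a small connected neighbourhood $U\subset V_t$ of that point, its roots are holomorphic functions with pairwise distinct values. They generate a splitting field over $K_t$, so we may identify them with the eigenvalues in type $t$.

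Choose representatives $\lambda_1,\dots,\lambda_{\nu}$ of the classes, where $\lambda_s$ is an eigenvalue of $p_s\in\F$ of multiplicity $m_s$. By the Jacobian criterion, none of the forms $d\lambda_s$ and $d\lambda_s\wedge d\lambda_{s'}$, $s\neq s'$, vanishes identically. Pick $X\in U\cap\Gr_t$ at which none of them vanishes. By \eqref{real}, there are $\xi,\eta\in T_X\Gr_t$ such that
\begin{equation*}
c_s:=d\lambda_s(\xi)\neq0\quad\text{and the numbers }\theta_s:=d\lambda_s(\eta)/c_s\text{ are distinct.}
\end{equation*}

Write $\xi_j=[L_j,X_j]$ and $\eta_j=[L'_j,X_j]$ with $L_j,L'_j$ skew-Hermitian. For $A,B\in M_n(\C)$, define $X(A,B)\in V_{nt}$ by
\begin{equation*}
X(A,B)_j:=e^{Z_j}(X_j\otimes I_n)e^{-Z_j},\qquad Z_j:=L_j\otimes A+L'_j\otimes B.
\end{equation*}
By the Leibniz rule,
\begin{equation*}
p_s(X(\epsilon A,\epsilon B))=p_s(X)\otimes I_n+\epsilon\,[dp_s(\xi)\otimes A+dp_s(\eta)\otimes B]+O(\epsilon^2),
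\end{equation*}
where $p_s(X)$, $dp_s(\xi)$ and $dp_s(\eta)$ are Hermitian.

We now use first order perturbation theory (\cite{Kat}, Chapter II, \S2.3). If $z$ is a semisimple eigenvalue of $T$ with eigenprojection $\Pi$, then the eigenvalues near $z$ of a holomorphic family $T+\epsilon T'+O(\epsilon^2)$ are $z+\epsilon w+o(\epsilon)$. Here $w$ runs, with multiplicity, over the eigenvalues of $\Pi T'\Pi$ on the range of $\Pi$.

Let $\Pi_s$ be the eigenprojection of $p_s(X)$ for $z_s:=\lambda_s(X)$. On $U$, the $m_s$ eigenvalues issued from $z_s$ all equal $\lambda_s$. Applying the above with $n=1$, and recalling that a Hermitian matrix with a single eigenvalue is scalar, we get
\begin{equation*}
\Pi_s\,dp_s(\xi)\,\Pi_s=c_s\Pi_s,\qquad\Pi_s\,dp_s(\eta)\,\Pi_s=c_s\theta_s\Pi_s.
\end{equation*}
For general $n$, the compressed perturbation is therefore $c_s\Pi_s\otimes(A+\theta_sB)$.

For $1\leq s\leq\nu$, $1\leq j\leq n$ and small $(A,B)$, set
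\begin{equation*}
\phi_{s,j}(A,B):=\frac{1}{2\pi i}\oint(z-z_s)^j\,\frac{\partial_z\chi_{p_s}(X(A,B);z)}{\chi_{p_s}(X(A,B);z)}\,dz,
\end{equation*}
the contour being a small circle around $z_s$. These are holomorphic functions of $\chi_{\F}(X(A,B))$. Hence the differential of $(\phi_{s,j})_{s,j}$ has rank at most $d_{nt}(\F)$ everywhere. On the other hand, the expansion of the eigenvalues gives
\begin{equation*}
\lim_{\epsilon\to0}\epsilon^{-j}\phi_{s,j}(\epsilon A,\epsilon B)=m_sc_s^j\Tr[(A+\theta_sB)^j].
\end{equation*}
The right-hand side is thus the first term of the Taylor series of $\phi_{s,j}$, and the convergence extends to derivatives. Since the rank is lower semicontinuous, $d_{nt}(\F)$ is at least the rank, at any point $(A,B)$, of the differentials of the functions $\Tr[(A+\theta_sB)^j]$. Differentiating with respect to $A$ only, we obtain
\begin{equation*}
d_{nt}(\F)\geq\dim\operatorname{span}\{(A+\theta_sB)^{j-1}:\ 1\leq s\leq\nu,\ 1\leq j\leq n\}.
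\end{equation*}

Finally, let $\zeta=e^{2\pi i/n}$, let $A=\operatorname{diag}(1,\zeta,\dots,\zeta^{n-1})$ and let $B$ be the cyclic shift, so that $AB=\zeta BA$. The matrices $B^aA^b$, $0\leq a,b<n$, are linearly independent, and
\begin{equation*}
(A+\theta B)^{j-1}=\sum_{a=0}^{j-1}\binom{j-1}{a}_{\!\zeta}\theta^aB^aA^{j-1-a}.
\end{equation*}
The Gaussian binomial coefficients are non-zero because $j-1<n$. By the Vandermonde determinant, the matrices with a given $j$ span a space of dimension $\min(\nu,j)$. These spaces are in direct sum, which proves the proposition.
\end{proof}

To match this bound from above, we must prevent new classes from appearing as $n$ grows. Call a type $u$ \emph{stable} for $\F$ if
\begin{equation*}
\kappa_{nu}(\F)=n\kappa_u(\F)\quad\text{and}\quad\nu_{nu}(\F)=n\nu_u(\F)\qquad\text{for all }n\geq1.
\end{equation*}
Multiples of a stable type are stable.

\begin{lem}\label{Stab}
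Every type $t$ has a multiple which is stable for $\F$.
\end{lem}
\begin{proof}
We omit $\F$ from the notation and put $N=|t|$.

Firstly, we claim that $n$ divides $\kappa_{nt}$. Let $c\in\C$ be an eigenvalue of $p\in\F$ in type $nt$, of multiplicity $e$. The coefficient of $(z-c)^e$ in $\chi_p$ is a non-zero element $b\in O_{nt}$, and the lower ones vanish. Let $D$ be a central division algebra of degree $n$ over a field $L\supset\C$, for instance the symbol algebra $(x,y)_n$ over $\C(x,y)$. Then $M_N(D)$ is an $L$-form of $M_{nN}(\overline L)$, hence is Zariski dense in it.

Let $E_j\in M_N(D)$ be diagonal with $r_j$ ones and $N-r_j$ zeros, so that it has rank $nr_j$ over $\overline L$. By density, there are $g_j\in GL_N(D)$ such that $b$ does not vanish at $X=(g_jE_jg_j^{-1})_j$. Consequently
\begin{equation*}
e=nN-\operatorname{rank}\,(p(X)-c)^{nN}.
\end{equation*}
By Gaussian elimination over $D$, the rank over $\overline L$ of any element of $M_N(D)$ is a multiple of $n$. The claim follows.

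Choose $n_1$ minimising the non-negative integer $\kappa_{nt}/n$ and put $v=n_1t$. By \eqref{super}, $\kappa_{nv}=n\kappa_v$ for all $n$.

Secondly, we claim that $n$ divides $\nu_{nv}$. Under the block specialisation $\sigma$ associated with $f:V_v^n\to V_{nv}$, moving eigenvalues remain non-constant. By Lemma \ref{Spec}, each class is sent into exactly one $\Omega_s$. It suffices to see that the number of classes sent into $\Omega_s$ does not depend on $s$.

Exchanging the factors $s$ and $s'$ gives an automorphism $\pi$ of $\C[V_v^n]$. Conjugation by the corresponding permutation matrix gives an automorphism $\rho$ of $O_{nv}$ which fixes every $\chi_p$, and $f^*\rho=\pi f^*$. Extend $\pi$ to $\Omega$ and $\rho$ to $\overline{K_{nv}}$. The homomorphisms $\pi\sigma$ and $\sigma\rho$ agree on $O_{nv}$.

Now, let $O$ be an integrally closed domain with fraction field $K$, and let $O'$ be its integral closure in a normal extension $K'$. Two homomorphisms from $O'$ to a field which agree on $O$ differ by a $K$-automorphism of $K'$ (\cite{Bou}, Chapter V, \S2, no. 3). Hence $\pi\sigma=\sigma\rho\gamma$ for some $\gamma\in\operatorname{Gal}(\overline{K_{nv}}/K_{nv})$. The automorphism $\rho\gamma$ permutes the eigenvalues of each $p$ and preserves linkage. It maps the classes sent into $\Omega_s$ bijectively onto those sent into $\Omega_{s'}$, proving the claim.

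The integer $\nu_{nv}/n$ is at most $|v||\F|$, so it attains its maximum at some $n_2$. By \eqref{super}, the type $n_2v$ is stable.
\end{proof}

Applying the lemma twice gives a multiple which is stable for two given families.

\begin{cor}\label{Growth}
If $u=n_0t$ is stable for $\F$, then
\begin{equation*}
d_{nt}(\F)=\frac{n}{n_0}\,\nu_u(\F)+O(1),\qquad n\to\infty.
\end{equation*}
If $u$ is also stable for $\F\cup\{q\}$, then almost every $X\in\Gr_{nt}$ admits a deformation fixing $\F$ and moving $q$ whose number of parameters is
\begin{equation*}
\frac{n}{n_0}\,[\nu_u(\F\cup\{q\})-\nu_u(\F)]+O(1).
\end{equation*}
\end{cor}
\begin{proof}
Let $\nu=\nu_u(\F)$ and $a=\lfloor n/n_0\rfloor\geq1$. Proposition \ref{Amp}, \eqref{mono} and stability yield
\begin{equation*}
a\nu-\binom{\nu}{2}\leq d_{au}(\F)\leq d_{nt}(\F)\leq d_{(a+1)u}(\F)\leq(a+1)\nu.
\end{equation*}
The second assertion follows from Lemma \ref{Def}.
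\end{proof}

\section{Relating the spectrum of $q$ to those of a finite family}
We can now show that universal relations are pointwise.

\begin{teo}\label{Dich}
Let $\F$ be a family and $q$ a self-adjoint polynomial. Exactly one of the following holds.
\begin{itemize}
\item[(A)] There is $\Phi\in\C[x,y]$, with $\Phi(c,y)\not\equiv0$ for all $c\in\C$, having the following property. For every tuple $X$ of orthogonal projection matrices of any size and every eigenvalue $\mu$ of $q(X)$, there are $p\in\F$ and an eigenvalue $\lambda$ of $p(X)$ such that $\Phi(\lambda,\mu)=0$.
\item[(B)] For every type $t$ with $0<r_j<|t|$ for all $j$, there are constants $c>0$ and $C$ such that, for every $n$, almost every $X\in\Gr_{nt}$ admits a deformation fixing $\F$ and moving $q$ with at least $cn-C$ parameters.
\end{itemize}
\end{teo}
\begin{proof}
Under (A), the spectra of the members of $\F$ confine the eigenvalues of $q$ to a finite set. This excludes (B).

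For each $t$ as in (B), choose a multiple $u$ which is stable for $\F$ and for $\F':=\F\cup\{q\}$. If $\nu_u(\F')>\nu_u(\F)$ for all these $t$, then (B) follows from Corollary \ref{Growth}. Otherwise, fix $u$ with $\nu_u(\F')=\nu_u(\F)$. Let $\Phi_0$ be the product of the following finitely many polynomials:
\begin{itemize}
\item the links, in type $u$, between an eigenvalue of a member of $\F$ (variable $x$) and an eigenvalue of $q$ (variable $y$);
\item the factors $y-c$, where $c$ is a constant eigenvalue of $q$ in type $u$.
\end{itemize}
By \eqref{nondeg}, $\Phi_0(c,y)\not\equiv0$ for all $c\in\C$.

Let $\mu$ be an eigenvalue of $q$ in type $nu$, and let $\sigma$ be the block specialisation to $V_u^n$. If $\mu$ is constant, then $\mu=\sigma\mu$ is an eigenvalue in type $u$, so $y-\mu$ divides $\Phi_0$. If $\mu$ is moving, then it is linked to an eigenvalue $\lambda$ of a member of $\F$, because $\nu_{nu}(\F')=\nu_{nu}(\F)$. By stability, $\sigma\mu$ is non-constant. By Lemma \ref{Spec}, $\sigma\lambda$ and $\sigma\mu$ lie in the same $\Omega_s$ and have the same link as $\lambda$ and $\mu$. This link therefore divides $\Phi_0$.

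In both cases, $\Phi_0(\lambda,\mu)=0$ for some eigenvalue $\lambda$ of a member of $\F$. Specialising at a point, we see that $\Phi_0$ has the property in (A) for all $X\in V_{nu}$ and all $n$.

Now let $X$ be of any type. Since the ranks in $u$ lie strictly between $0$ and $|u|$, there is a diagonal tuple $Y$ such that $X\oplus Y\in V_{nu}$ for some $n$. The eigenvalues of $p(Y)$, $p\in\F$, belong to the finite set
\begin{equation*}
\Lambda:=\{p(\varepsilon):\ p\in\F,\ \varepsilon\in\{0,1\}^m\}.
\end{equation*}
Hence (A) holds with $\Phi(x,y)=\Phi_0(x,y)\prod_{c\in\Lambda}\Phi_0(c,y)$.
\end{proof}

\begin{rem}
Condition (A) holds if and only if, in every size, the spectra of the members of $\F$ leave finitely many possibilities for that of $q$. In particular, it holds whenever the traces $\tau(P_j)$ and the moments of the members of $\F$ determine the moments of $q$ in all tracial spaces, by any rule whatsoever. For the examples of \cite{DH}, $\Phi$ is given by \eqref{curves} up to factors $y-c$.
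\end{rem}

\section{The simplest polynomial: $a_1P_1+\dots+a_mP_m$}
From now on $m\geq3$. A \emph{weighted sum} is a polynomial $q=\sum_ja_jP_j$ with real weights, at least three of which are non-zero. Two polynomials $p,p'$ are \emph{equivalent} if $\tau(p^j)=\tau(p'^j)$ for all $j\geq1$ and all orthogonal projections $P_1,\dots,P_m$ in any tracial probability space.

\begin{teo}\label{Rig}
Let $q$ be a weighted sum and $\F$ a family. Then (A) holds if and only if some $p\in\F$ is equivalent to $h(q)$ for a non-constant real polynomial $h$.

If there is no such $p$, then for every type $t=(N;r_1,\dots,r_m)$ with $N/3\leq r_j\leq2N/3$ for all $j$, there is a constant $C$ with the following property. For every $n$, almost every $X\in\Gr_{nt}$ admits a deformation fixing $\F$ and moving $q$ with at least $nN-C$ parameters.
\end{teo}

We need two lemmas. Call a type \emph{basic} if it has size $3$ and all its ranks belong to $\{1,2\}$. If $t$ is as in the theorem, then $3t$ is a sum of $N$ basic types: for each $j$, give rank $2$ to exactly $3r_j-N$ of them.

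\begin{lem}\label{Sum}
Let $q$ be a weighted sum, $w$ a basic type and $n\geq1$. In type $nw$:
\begin{itemize}
\item[(i)] the $3n$ eigenvalues of $q$ are moving, and no two of them are linked;
\item[(ii)] $\chi_q$ is irreducible over $K_{nw}$;
\item[(iii)] if an eigenvalue of a polynomial $p$ is linked to an eigenvalue of $q$, then their link is $x-h(y)$ for a non-constant $h\in\C[y]$, and $\chi_p=\chi_{h(q)}$.
\end{itemize}
\end{lem}
\begin{proof}
Replacing $P_j$ by ${\bf 1}-P_j$ changes the sign of $a_j$ and adds a scalar to $q$. We may therefore assume $w=(3;1,\dots,1)$.

Split $\{1,\dots,m\}$ into three groups whose total weights $b_1,b_2,b_3$ are non-zero. To do so, merge two non-zero weights of the same sign as long as more than three remain, then place the zero weights anywhere. Set
\begin{equation*}
M:=\begin{pmatrix}b_1&1&0\\0&b_2&1\\\alpha&\beta&b_3\end{pmatrix},\qquad E_i:=b_i^{-1}e_ie_i^{T}M,\quad i=1,2,3,
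\end{equation*}
where $(e_i)$ is the standard basis. Each $E_i$ is an idempotent of rank one. Assigning $E_i$ to the indices in the $i$-th group gives a tuple $Y(\alpha,\beta)\in V_w$ with $q(Y(\alpha,\beta))=M$. Moreover,
\begin{equation}\label{cubic}
\det(z-M)=(z-b_1)(z-b_2)(z-b_3)-\beta(z-b_1)-\alpha.
\end{equation}

Let $H\subset\C^3$ be the plane $y_1+y_2+y_3=b_1+b_2+b_3$. For $y\in H$, the cubic \eqref{cubic} equals $\prod_i(z-y_i)$ for a unique pair $(\alpha,\beta)$, which depends polynomially on $y$. Taking direct sums, we get a morphism $H^n\to V_{nw}$. The corresponding specialisation $\sigma$ sends the eigenvalues $\mu_1,\dots,\mu_{3n}$ of $q$ to the coordinates $y_1,\dots,y_{3n}$ of $H^n$. Any two of these coordinates are algebraically independent, so (i) follows from Lemma \ref{Spec}.

As to (ii), let $g$ be a monic factor of $\chi_q$. Its coefficients lie in $O_{nw}$. As in the proof of Lemma 3.4 in \cite{Vol2}, they are invariant under conjugation. Indeed, $S\mapsto g(SXS^{-1};z)$ is continuous on the connected group $GL_{3n}(\C)$ and takes its values among the finitely many monic divisors of $\chi_q(X;z)$.

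On $\bigoplus_sY(\alpha_s,\beta_s)$, the polynomial $\chi_q$ is a product of $n$ cubics \eqref{cubic}. Each of them is irreducible, being of degree one in $\alpha_s$ with coefficient $-1$. Thus $g$ restricts to the product of a subset of these cubics. Permuting the blocks is a conjugation, so this subset is invariant under all permutations. It is therefore empty or full, which proves (ii).

Finally, let $\Phi$ be the link in (iii). By (ii), the Galois group is transitive on the $\mu_a$. Hence each $\mu_a$ is linked by $\Phi$ to an eigenvalue $\lambda_a$ of $p$. By (i), the $\lambda_a$ are distinct, so they are all the eigenvalues of $p$ and $\sum_a\lambda_a=\Tr p$.

Realise the algebraic functions $\sigma\lambda_a$ as holomorphic functions on a small ball of $H^n$. Since $\Phi(\sigma\lambda_a,y_a)=0$, \eqref{nondeg} shows that $\sigma\lambda_a$ is constant on the level sets of $y_a$. So $\sigma\lambda_a=h_a(y_a)$ with $h_a$ holomorphic, and
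\begin{equation*}
\sum_{a=1}^{3n}h_a(y_a)=\sigma(\Tr p)
\end{equation*}
is a polynomial on $H^n$. Take $y_1,y_2$ as coordinates on the first factor and apply $\partial_{y_1}\partial_{y_2}$. Only $h_3''(y_3)$ survives on the left, whence $h:=h_3$ is a polynomial. As $\Phi(h(y),y)=0$ and $\Phi$ is irreducible, $\Phi$ is a scalar multiple of $x-h(y)$. By \eqref{nondeg}, $h$ is not constant. Thus $\lambda_a=h(\mu_a)$ for all $a$, as required.
\end{proof}

The second lemma removes the restriction on the ranks and passes from matrices to arbitrary traces.

\begin{lem}\label{Ext}
Let $q$ be a weighted sum, $p$ a self-adjoint polynomial, $h\in\C[y]$ non-constant and $w$ a basic type. If $\chi_p=\chi_{h(q)}$ in type $nw$ for infinitely many $n$, then $h$ is real and $p$ is equivalent to $h(q)$.
\end{lem}
\begin{proof}
For a tuple $X$ of idempotent matrices, let $\omega(X)$ be the counting measure of the spectrum of $p(X)$ minus that of $h(q(X))$. This signed measure has total mass zero and is additive under direct sums.

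Two tuples $X,X'$ of the same type can be completed by the same $Y$ to tuples of one of the given types $nw$. Then $\omega(X)=-\omega(Y)=\omega(X')$. So $\omega(X)=\omega_t$ depends only on the type $t$ of $X$, and $\omega_{t+t'}=\omega_t+\omega_{t'}$.

Let $t$ be any basic type. By Lemma \ref{Sum}(i), $h(q)$ has no constant eigenvalue in type $t$. We may thus choose $X\in V_t$ such that the spectrum of $h(q(X))$ avoids the finite support of $\omega_t$. It follows that $\omega_t\geq0$, whence $\omega_t=0$.

Now let $t$ be arbitrary and put $v=(6;3,\dots,3)$. For large $n$, both $3(t+nv)$ and $3nv$ are sums of basic types. Hence $\omega_t=0$, that is, $\chi_p=\chi_{h(q)}$ in every type. On tuples of orthogonal projections, the eigenvalues of $q$ take infinitely many real values, and $h$ maps them to real numbers. So $h$ is real.

Through the symmetries $2P_j-{\bf 1}$, the algebra of polynomials is the group algebra of the free product $\Gamma$ of $m$ copies of $\mathbb{Z}/2\mathbb{Z}$. This group is finitely generated and virtually free. By \cite{Dye}, two non-conjugate elements of such a group remain non-conjugate in some finite quotient.

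Write $p^j-h(q)^j=\sum_{g\in\Gamma}c_gg$, and choose one finite quotient separating all the conjugacy classes which meet the support of $(c_g)$. We have just shown that all the characters of this quotient annihilate $\sum_gc_gg$. Since they span its class functions, the $c_g$ sum to zero over each conjugacy class of $\Gamma$. Therefore every trace annihilates $p^j-h(q)^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Rig}]
If $p\in\F$ is equivalent to $h(q)$, then (A) holds with $\Phi=x-h(y)$. Assume now that no such pair $(p,h)$ exists. It suffices to construct the deformations, since they exclude (A).

We claim that there is $n_1$ such that, for every basic $w$ and every $n\geq n_1$, no eigenvalue of $q$ in type $nw$ is linked to an eigenvalue of a member of $\F$. Otherwise, for some $w$ and infinitely many $n$, Lemma \ref{Sum}(iii) provides $p_n\in\F$ and a link $x-h_n(y)$ with $\chi_{p_n}=\chi_{h_n(q)}$ in type $nw$. Under the block specialisation to $V_w^n$, the eigenvalues of $q$ remain non-constant. By Lemma \ref{Spec}, $x-h_n(y)$ is then one of the finitely many links between eigenvalues of $\F\cup\{q\}$ in type $w$. Hence the same pair $(p_n,h_n)$ occurs infinitely often, and Lemma \ref{Ext} contradicts our assumption.

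Let $t$ be as in the statement. Choose a multiple $u=n_0t$ of $3n_1t$ which is stable for $\F$ and for $\F\cup\{q\}$. We can write $u=\sum_wn_ww$, where $w$ runs over a set of basic types and each $n_w\geq n_1$. Consider the block specialisation to $\prod_wV_{n_ww}$. By Lemma \ref{Sum}(i), the images of the eigenvalues of $q$ are non-constant and pairwise unlinked. By the claim, none of them is linked to the image of an eigenvalue of a member of $\F$. Lemma \ref{Spec} shows that the same holds before specialisation, so that
\begin{equation*}
\nu_u(\F\cup\{q\})-\nu_u(\F)=|u|=n_0N.
\end{equation*}
Corollary \ref{Growth} ends the proof.
\end{proof}

In particular, the natural analogues of the operators studied in \cite{DH} all fail, even when used together.

\begin{cor}\label{Comp}
Let $q$ be a weighted sum. Let $\F$ be a family each of whose members is one of the following:
\begin{itemize}
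\item a compression $EfE$, where $f$ is a polynomial and $E$ is some $P_j$ or ${\bf 1}-P_j$;
\item a polynomial in only two of the projections;
\item a linear combination of commutators of polynomials.
\end{itemize}
Then the deformations of Theorem \ref{Rig} exist. In particular, the traces $\tau(P_j)$ and the moments of the members of $\F$ do not determine the moments of $q$.
\end{cor}
\begin{proof}
Suppose that $p\in\F$ is equivalent to $h(q)$ with $h$ non-constant. Then $\chi_p=\chi_{h(q)}$ on every $\Gr_t$, hence on every $V_t$. By Lemma \ref{Sum}(i), $p$ has no constant eigenvalue in type $(3;1,\dots,1)$. But in this type a compression is always singular, and any two of the projections have a common null vector. This rules out the first two cases.

In the third case, $\Tr h(q)=0$ identically. Thus $h(y_1)+h(y_2)+h(y_3)=0$ on the plane $H$, and applying $\partial_{y_1}\partial_{y_2}$ gives $h''=0$. Tuples of size one give $h(0)=h(a_j)=0$ for all $j$. So $h=0$, a contradiction.
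\end{proof}

\begin{rem}
The constant $C$ in Theorem \ref{Rig} cannot be chosen independently of $\F$. Indeed,
\begin{equation*}
\tau(q^j)=\tau(P_1q^jP_1)+\tau[({\bf 1}-P_1)q^j({\bf 1}-P_1)],
\end{equation*}
so $2J$ compressions fix the first $J$ moments of $q$ and leave at most $N-J$ parameters in size $N\geq J$. The same identity shows that Corollary \ref{Comp} fails for infinite families.
\end{rem}

\begin{rem}
For three projections of equal rank $r$, the interval $[1/3,2/3]$ cannot be enlarged. If $r<N/3$, then $q$ has a kernel of dimension at least $n(N-3r)$ in type $nt$, so a deformation has at most $3nr$ parameters. The case $r>2N/3$ follows by taking complements.
\end{rem}

\section{Several weighted sums}
We close with the exact number of polynomials needed to determine the distributions of several weighted sums. Our proofs give no bound on the constants in Theorems \ref{Dich} and \ref{Rig}, because of Lemma \ref{Stab}. That lemma is not needed here, and the bound is explicit.

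\begin{teo}\label{Count}
Let $\G=\{q_1,\dots,q_l\}$ consist of pairwise non-proportional weighted sums, and let $\F$ be any family with $k<l$ members. If $N$ is a multiple of $3$, then almost every tuple of orthogonal projections of rank $N/3$ in $\C^N$ admits a deformation fixing $\F$ and moving $\G$ with at least
\begin{equation*}
(l-k)N-\binom{3l}{2}
\end{equation*}
parameters. Consequently, the least number of self-adjoint polynomials whose distributions, together with the $\tau(P_j)$, determine those of $q_1,\dots,q_l$ in all tracial probability spaces is exactly $l$.
\end{teo}
\begin{proof}
Let $w=(3;1,\dots,1)$. We claim that $\nu_w(\G)=3l$. In view of Lemma \ref{Sum}(i), we only have to exclude a link between eigenvalues of two distinct members $q=\sum_ja_jP_j$ and $q'=\sum_ja'_jP_j$ of $\G$.

By Lemma \ref{Sum}(iii), applied in both directions, such a link is proportional both to some $x-h(y)$ and to some $y-\tilde h(x)$. Hence $h$ is affine, with slope $c\neq0$, and $\chi_{q'}=\chi_{h(q)}$ in type $w$. Since $\Tr q$ is constant on $\Gr_w$, so is $\Tr(q'^2)-c^2\Tr(q^2)$. This means that
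\begin{equation*}
\sum_{i<j}(a'_ia'_j-c^2a_ia_j)\Tr(X_iX_j)
\end{equation*}
is constant on $\Gr_w$. By unitary invariance, the random variables $\Tr(X_iX_j)$, $i<j$, are pairwise independent, and none is constant. Taking the variance, we get $a'_ia'_j=c^2a_ia_j$ for all $i\neq j$.

Say $a_1a_2a_3\neq0$. Then $(a'_1)^2=(a'_1a'_2)(a'_1a'_3)/(a'_2a'_3)=c^2a_1^2$, and it follows that $a'_j=(c^2a_1/a'_1)\,a_j$ for every $j$. So $q$ and $q'$ are proportional, a contradiction which proves the claim.

With $N=3n$, Proposition \ref{Amp} now gives
\begin{equation*}
d_{nw}(\F\cup\G)\geq d_{nw}(\G)\geq lN-\binom{3l}{2},
\end{equation*}
while $d_{nw}(\F)\leq kN$. Lemma \ref{Def} provides the deformation. It has at least one parameter as soon as $N>\binom{3l}{2}$, so fewer than $l$ polynomials never suffice. On the other hand, $\G$ itself is a family of $l$ polynomials which suffices.
\end{proof}

In particular, no finite family determines the distributions of all the operators $aP+bQ+cR$.

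\end{document}
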